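# Analog Neural Networks of Polynomial Precision: Computing with Rounded Sigmoids

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sigmoid neuron whose output is rounded to $b$ bits has $2^b$ levels, so simulations which are polynomial in the number of levels cover only logarithmic precision. Networks of such neurons with polynomial precision and arbitrary real weights are characterized exactly. In polynomial size and depth $d$ they compute the same Boolean functions as polynomial-size threshold circuits of depth $2d-1$ whose odd-numbered hidden layers have small weights. The saving in hardware is much greater. A fixed number $z$ of neurons can simulate any polynomial-size, small-weight threshold circuit of depth $z-1$, and can be simulated by one of depth $z+1$. Hence nonuniform $TC^0$ is the class computed by boundedly many rounded sigmoid neurons. The weights can be made rationals of polynomial length without increasing depth. The upper bounds rest on an arithmetic property of the exponential function, and fail for some other analytic output functions.

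## 1 INTRODUCTION

An analog neuron passes a weighted sum of its inputs through a smooth output function, most often the *sigmoid* $\sigma(a)=(1+e^{-a})^{-1}$. Obradovic and Parberry (1990) modelled limited precision by rounding the result to one of $k$ levels, so that the neuron computes

$$\operatorname{round}\Big((k-1)\,\sigma\Big(w_0+\sum_{i=1}^n w_ix_i\Big)\Big),\qquad w_i\in\mathbf R .$$

They asked how much time and hardware such neurons save over binary ones. They showed that the saving is at most a constant factor in time and a polynomial in hardware, provided that $k$ is polynomial. This allows each neuron only $O(\log n)$ bits.

We will determine both savings when the number of *bits* is polynomial. Let $TC^0_d$ and $LT_d$ denote polynomial-size threshold circuits of depth $d$ with small and with arbitrary weights, respectively. Let $\mathrm{DEPTH}_d$ denote polynomial-size rounded sigmoid networks of depth $d$, and $\mathrm{SIZE}_z$ those with $z$ neurons, both with polynomial precision. We will identify $\mathrm{DEPTH}_d$ with a class of threshold circuits (Theorem 6.1) and locate $\mathrm{SIZE}_z$ to within one layer either way (Theorem 7.1). In particular,

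$$TC^0_{2d-1}\subseteq \mathrm{DEPTH}_d\subseteq LT_{2d-1},\qquad\qquad TC^0_{z-1}\subseteq \mathrm{SIZE}_z\subseteq TC^0_{z+1}.$$

Maass, Schnitger and Sontag (1991) proved that unrounded sigmoid networks of depth $d$, with polynomial weights and an inverse polynomial output margin, compute exactly $TC^0_d$. Approximating the sigmoid to polynomially many bits costs a constant factor in depth (Reif & Tate, 1992; DasGupta & Schnitger, 1993). Piecewise linear output functions are treated by Maass (1997) and by Vardi and Shamir (2020). Li, Reichman, Williams and Wu (2026) characterize unrounded sigmoid networks of depth two with small integer weights and no margin. They also point out that no polynomial simulation is known for arbitrary weights.

To our knowledge, none was known for rounded networks of polynomial precision either. An approximation does not determine the rounded value near a tie, and real weights can bring exponentially many inputs arbitrarily close to ties. Even when the weights are logarithms of integers, breaking a tie means comparing products of large powers, for which the polynomial time bound of Etessami, Stewart and Yannakakis (2014) depends on number-theoretic conjectures. We will show that all near ties of a neuron have a common structure, which a small circuit can store.

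## 2 A K-ARY SIGMOID NETWORK MODEL

Write $\mathbf B=\{0,1\}$, $\operatorname{frac}(u)=u-\lfloor u\rfloor$ and $\operatorname{round}(u)=\lfloor u+1/2\rfloor$. Let $[P]$ be 1 if $P$ holds and 0 otherwise. Throughout, $K=k-1\ge1$, and $b=\lceil\log_2k\rceil$ is the *precision*.

A *$k$-ary sigmoid neuron* outputs $\operatorname{round}(K\sigma(a))$, where its *weighted sum* $a$ is any real affine function of its inputs. A *$k$-ary sigmoid network* is an acyclic network of these neurons on $n$ Boolean inputs. Its *size* is the number of neurons, and its *depth* is the largest number of neurons on a path. It *accepts* when a designated output neuron is nonzero. The output neuron therefore acts as a threshold test on its weighted sum.

A *threshold gate* computes $[a\ge0]$ for an affine function $a$ of Boolean inputs. It is *light* if the coefficients of $a$ are polynomially bounded integers. The gates of a circuit are arranged in layers, with layer 1 next to the inputs. By inserting identity gates we may assume, when convenient, that each layer reads only the preceding one. All gates are light in $TC^0_d$, and $TC^0=\bigcup_dTC^0_d$. All classes are nonuniform.

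We will use four known results.

**Fact 2.1** (Muroga, Toda & Takasu, 1961) **:** A threshold gate on $m$ inputs can be given integer coefficients of $O(m\log m)$ bits.

**Fact 2.2** (Hansen & Podolskii, 2010) **:** The subset of $\mathbf B^m$ accepted by a threshold gate is a disjoint union of $m^{O(1)}$ sets, each the zero set in $\mathbf B^m$ of an affine function.

**Fact 2.3** (Goldmann, Håstad & Razborov, 1992) **:** For fixed $d$, polynomial-size threshold circuits of depth $d$ with a light output gate compute only functions in $TC^0_d$. In particular, $LT_d\subseteq TC^0_{d+1}$.

**Fact 2.4** (Banaszczyk, 1993) **:** Let $\Lambda$ be a lattice spanning an $m$-dimensional real space $W$. Let $D\subseteq W$ be an origin-symmetric convex body with $\Lambda\cap\lambda D=\{0\}$. Then there are $m$ independent linear functionals on $W$ which are integral on $\Lambda$ and at most $m^{3/2}/\lambda$ in absolute value on $D$.

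Fact 2.4 is the transference bound $\lambda_1(\Lambda)\lambda_m(\Lambda^*)\le m$, taken in a Euclidean norm whose unit ball $\mathcal E$ satisfies $\mathcal E\subseteq D\subseteq\sqrt m\,\mathcal E$. Such a norm exists by John's theorem.

## 3 TABLE SUMS

A *table sum* of *cost* $s\ge n$ is a function on $\mathbf B^n$ of the form

$$F(x)=\sum_{j=1}^sV_j(t_j(x)),$$

where each $t_j$ is affine with integer coefficients of absolute value at most $s$, and each $V_j:\mathbf Z\to\mathbf R$ is arbitrary. Every real affine function is a table sum. Every table sum is a real affine function of the polynomially many light gates $[t_j\ge u]$.

A *cell* is the zero set of a table sum, and a *region* is a disjoint union of cells. A function is *cellular* if $\mathbf B^n$ can be partitioned into cells on each of which it agrees with a table sum. The cost of a region or cellular function is the maximum of the number of cells and the costs of the table sums involved.

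**Lemma 3.1 :** The following hold with at most a polynomial increase in cost.

(i) The intersection of two regions is a region, and a linear combination of two cellular functions is cellular. A function is cellular if it agrees with a cellular function on each of polynomially many regions which partition $\mathbf B^n$.

(ii) If $F$ is cellular and $I$ is an interval, then $\{F\in I\}$ and $\{\operatorname{frac}F\in I\}$ are regions, and $\lfloor F\rfloor$ is cellular.

**Proof:** The zero sets of $F$ and $F'$ meet in the zero set of $F+\beta F'$ for all but finitely many $\beta$. So the intersection of two cells is a cell, and (i) follows by taking common refinements.

For (ii), by (i) we may assume that $F$ is a table sum. Apply Fact 2.2 with the gates $[t_j\ge u]$ as variables. This shows that $\{F\ge c\}$ and $\{F\le c\}$ are regions. The domain is finite, so the same holds for strict inequalities, and hence for intervals.

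The table sum $S=\sum_j\operatorname{frac}V_j(t_j)$ takes values in $[0,s)$, and $F-S$ is integer-valued. On the region $\{i\le S<i+1\}$, for $0\le i<s$, we have $\operatorname{frac}F=S-i$ and $\lfloor F\rfloor=F-S+i$. The remaining claims follow. □

The next lemma is the Chinese remainder technique of Beame, Cook and Hoover (1986), in the form used for threshold circuits by Siu and Roychowdhury (1994).

**Lemma 3.2 :** Let $A$ be an affine function and $Q$ a polynomial, both with integer coefficients. If $|Q(A(x))|\le2^s$ on $\mathbf B^n$, then $Q(A(x))$ is cellular of cost $(n+s)^{O(1)}$.

**Proof:** Put $Z=Q(A(x))$, and let $M$ be the product of the first $s+2$ primes. For each such prime $p$, let $\rho_p$ be the residue of $Z\cdot(M/p)^{-1}$ modulo $p$. It depends only on the value of the form obtained by reducing the coefficients of $A$ modulo $p$. Hence $S=\sum_p\rho_p/p$ is a table sum. Since $S-Z/M$ is an integer and $|Z/M|\le1/4$, we have $Z=M(S-\operatorname{round}S)$. Apply Lemma 3.1. □

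**Lemma 3.3 :** For every real affine function $a$ on $\mathbf B^n$ and integer $\nu\ge1$, there is a cellular $F$ of cost $(n+b+\nu)^{O(1)}$ with $|F-K\sigma(a)|\le2^{-\nu}$.

**Proof:** Let $E=b+\nu+3$. Take $F=0$ where $a<-E$, and $F=K$ where $a\ge E$. Let $a'$ be obtained from $a$ by replacing each coefficient by its fractional part. Divide the remaining inputs into the regions $\{\lfloor a\rfloor=i,\ \lfloor a'\rfloor=i'\}$, for $-E\le i<E$ and $0\le i'\le n$.

On such a region $a=i+\frac12+u$, where $u=a'-i'-\frac12$ and $|u|\le\frac12$. Truncating the coefficients of $u$ gives $\tilde u=A/2^{E+n}$, where $A$ is integer affine and $|\tilde u-u|\le2^{-E}$ on all of $\mathbf B^n$.

In the strip $|\operatorname{Im}\zeta|\le\pi/2$ we have $\operatorname{Re}e^{-\zeta}\ge0$, so $\sigma$ is holomorphic and bounded by 1 there. Its $j$th Taylor coefficient at $i+\frac12$ is therefore at most $(2/\pi)^j$ in absolute value. Let $P$ be the Taylor polynomial of degree $E$, with coefficients truncated to $E$ fractional bits.

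On the region, $|\tilde u|\le3/4$. The errors due to replacing $u$ by $\tilde u$, dropping the tail, and truncating the coefficients are thus at most $2^{-E}$, $2^{-E}$ and $4\cdot2^{-E}$. Hence $F=KP(\tilde u)$ is accurate enough there. Finally, $2^{E+E(E+n)}P(\tilde u)$ is an integer polynomial in $A$. Its values on $\mathbf B^n$ have polynomially many bits, since $|\tilde u|\le n+2$. Apply Lemmas 3.2 and 3.1. □

## 4 NEAR TIES

The thresholds of a $k$-ary sigmoid neuron are logarithms of rationals. For $1\le h\le K$,

$$K\sigma(a)\ge h-\tfrac12\quad\text{iff}\quad a\ge\ln r_h,\qquad\text{where } r_h=\frac{2h-1}{2K-2h+1}. \tag{1}$$

On the inputs which come very close to some threshold, the value of that threshold turns out to be exactly a table sum.

**Theorem 4.1 :** Let $H\ge2$, $\mu=4(n+1)^2$, $\lambda=8\mu^2$ and $\delta=H^{-2\lambda}/(2\lambda)$. Let $a$ be a real affine function and $T\subseteq\mathbf B^n$. Suppose that for each $x\in T$ there is a positive rational $r(x)$, with numerator and denominator at most $H$, such that

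$$|a(x)-\ln r(x)|\le\delta .$$

Then $\ln r$ agrees on $T$ with a table sum of cost $n^{O(1)}$.

**Proof:** Write $\hat x=(1,x)$ and $a(x)=w\cdot\hat x$. Let $\mathcal P$ be the set of primes up to $H$. For $v\in\mathbf R^{\mathcal P}$ put

$$\ell(v)=\sum_pv_p\ln p,\qquad\|v\|=\sum_p|v_p|\ln p .$$

If $v$ is a nonzero integer vector, then $\ell(v)$ is the logarithm of the ratio of two distinct positive integers whose product is $e^{\|v\|}$. Hence

$$|\ell(v)|\ge e^{-\|v\|}. \tag{2}$$

For $x\in T$ let $v(x)$ be the vector of prime exponents of $r(x)$, and put $\gamma(x)=(\hat x,v(x))$. Write points of $\mathbf R^{n+1}\times\mathbf R^{\mathcal P}$ as $(\xi,v)$. Let $U$ be the span of the $\gamma(x)$, and let $C$ be the convex hull of the $\pm\gamma(x)$, which is a convex body in $U$. Let $W$ be the subspace of $U$ on which $\xi=0$, and let $\Lambda$ be the set of integer points of $W$. Since $W$ is a rational subspace, $\Lambda$ spans it.

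We first show that

$$\Lambda\cap\lambda C=\{0\}. \tag{3}$$

Each point $\pm\gamma(x)$ satisfies $\|v\|\le2\ln H$ and $|w\cdot\xi-\ell(v)|\le\delta$. By convexity, a point $(0,v)\in\lambda C$ satisfies $\|v\|\le2\lambda\ln H$ and

$$|\ell(v)|\le\lambda\delta<H^{-2\lambda}\le e^{-\|v\|}.$$

If $v$ is integral, (2) forces $v=0$.

Next, $\dim U<\mu$. Otherwise some $\mu$ of the $\gamma(x)$ are independent, and their $2^\mu$ subset sums are distinct. The $\xi$-parts of these sums take at most $(\mu+1)^{n+1}<2^\mu$ values. Two of the sums therefore differ by a nonzero point of $\Lambda\cap\mu C$, contradicting (3).

Let $m=\dim W<\mu$. By (3) and Fact 2.4, the dual of $W$ has a basis $\varphi_1,\dots,\varphi_m$ whose members are integral on $\Lambda$ and bounded by $1/8$ on $C\cap W$. (The basis is empty if $m=0$.) We extend each $\varphi_j$ in two ways.

- By the Hahn–Banach theorem, it extends to a linear functional $\varphi'_j$ on $U$ which is bounded by $1/8$ on $C$.
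- The quotient of the full integer lattice by $\Lambda$ is torsion-free, so $\Lambda$ is a direct summand. Hence $\varphi_j$ also extends to a linear functional $\psi_j$ with integer coefficients.

The difference $\psi_j-\varphi'_j$ vanishes on $W$, so on $U$ it equals $\theta_j\cdot\xi$ for some $\theta_j\in\mathbf R^{n+1}$. By subtracting an integer linear form in $\xi$ from $\psi_j$, we may assume that $\theta_j\in[0,1)^{n+1}$.

For $x\in T$, the integer $\psi_j(\gamma(x))$ is now within $1/8$ of $\theta_j\cdot\hat x$. Put $q=8(n+1)$ and $t_j(x)=\sum_i\lfloor q\theta_{ji}\rfloor\hat x_i$. Then $t_j(x)/q$ is also within $1/8$ of $\theta_j\cdot\hat x$, and so

$$\psi_j(\gamma(x))=\operatorname{round}(t_j(x)/q).$$

The coordinates of $\xi$ and the functionals $\psi_1,\dots,\psi_m$ have no common zero in $U$ other than the origin. They therefore span the dual of $U$, which contains $\ell$. Thus there are real numbers $\alpha_i,\beta_j$ such that for all $x\in T$,

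$$\ln r(x)=\sum_{i=0}^n\alpha_i\hat x_i+\sum_{j=1}^m\beta_j\operatorname{round}(t_j(x)/q).$$

This is a table sum of polynomial cost. □

Balaji and Datta (2024) also use nonuniformity in place of a Diophantine bound, for linear combinations of a fixed short list of square roots. Here the list of thresholds is exponentially long, and Theorem 4.1 is what shortens it.

**Theorem 4.2 :** The output $y$ of any $k$-ary sigmoid neuron on $\mathbf B^n$ is cellular of cost $(n+b)^{O(1)}$. The set on which a given binary digit of $y$ equals 1 is a region of cost $(n+b)^{O(1)}$.

**Proof:** Let $a$ be the weighted sum. Take $\delta$ from Theorem 4.1 with $H=2K$, and let $\eta$ be the largest power of 2 not exceeding $\delta/16$. Since $\log(1/\eta)$ is polynomial in $n+b$, Lemma 3.3 gives a cellular $F$ of polynomial cost with $|F-K\sigma(a)|\le\eta$.

On the region $\operatorname{frac}F<\frac12-\eta$ we have $y=\lfloor F\rfloor$. On the region $\operatorname{frac}F>\frac12+\eta$ we have $y=\lfloor F\rfloor+1$. Let $T$ be the remaining region, and put $h=\lfloor F\rfloor+1$.

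On $T$ we have $|K\sigma(a)-(h-\frac12)|\le2\eta\le\frac14$. Hence $1\le h\le K$, and both $K\sigma(a)$ and $h-\frac12$ lie in $[\frac14,K-\frac14]$. The inverse of $K\sigma$ is $u\mapsto\ln u-\ln(K-u)$, whose derivative is at most 8 on that interval. So $|a-\ln r_h|\le16\eta\le\delta$.

By Theorem 4.1, $\ln r_{h(x)}$ agrees on $T$ with a table sum $\Phi$. By (1),

$$y=\lfloor F\rfloor+[a-\Phi\ge0]\qquad\text{on }T.$$

Since $a-\Phi$ is a table sum, $y$ is cellular by Lemma 3.1. Digit $i$ of $y$ is 1 iff $\operatorname{frac}(y/2^{i+1})\ge\frac12$, which defines a region. □

## 5 TABLE LOOKUP BY A SINGLE NEURON

Conversely, a single neuron can evaluate a whole table sum modulo a large number. Storing tables in the digits of a constant is a familiar device (Bartlett, Maiorov & Meir, 1998), and Shen, Yang and Zhang (2021) read such digits using separate floor, exponential and step units. Below, the tail of the sigmoid supplies the exponential, rounding supplies the floor, and Chinese remaindering lets one neuron read many tables at once.

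Fix $m,L\ge1$ and an odd $N\ge3$. Put $G=24mN^2$. Let $M_1,\dots,M_m$ be the first $m$ primes exceeding $G^{L+1}$, and let $M$ be their product. By Bertrand's postulate, $\log M$ is polynomial in $m$, $L$ and $\log N$.

A vector $t\in\{0,\dots,L\}^m$ can be given to a neuron in two forms. In *direct* form the inputs are $t_1,\dots,t_m$. In *packed* form, with bound $X_0\ge1$, the only input is an integer $X\in[0,X_0]$ with $X\equiv t_j\pmod{M_j}$ for all $j$.

**Theorem 5.1 :** Let $V(t)=\sum_jV_j(t_j)$, where the $V_j$ are integer-valued. For either form of input there are an integer-valued function $J$ of the input and an integer $k_0$ with the following property. For all $k\ge k_0$ and $c\in\{1,\dots,N\}$, some $k$-ary sigmoid neuron outputs

$$y_c=cJ+\operatorname{round}(cV(t)/N).$$

The number which this neuron rounds is always at least $1/(4N)$ from $\mathbf Z+\frac12$. Moreover, $\log k_0$ is polynomial in $m$, $L$, $\log N$ and, in the packed case, $\log X_0$.

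**Proof:** Reducing the tables modulo $N$ only changes $J$, so assume that $0\le V_j<N$. Put

$$\alpha_j=\sum_{u=0}^L\frac{V_j(u)}{NG^u},\qquad p_j=\lfloor\alpha_jM_j\rfloor+1,\qquad\alpha=\sum_{j=1}^m\frac{p_j}{M_j}.$$

Then $1/M\le\alpha\le3m$. In $G^{t_j}\alpha_j$, the terms with $u<t_j$ are integers, and those with $u>t_j$ total at most $2/G$. Replacing $\alpha_j$ by $p_j/M_j$ adds at most $1/G$. Therefore every integer $Z$ with

$$Z\equiv G^{t_j}\pmod{M_j}\qquad(1\le j\le m) \tag{4}$$

satisfies

$$\alpha Z=J+V(t)/N+\varepsilon,\qquad J\in\mathbf Z,\quad0\le\varepsilon\le 3m/G=1/(8N^2). \tag{5}$$

We next find such a $Z$, together with a number $R\ge1$ such that $0\le R-Z\le1/G$ and $\ln R$ is an affine function of the input.

In the direct case, choose $u_j\in[1,M]$ congruent to $G$ modulo $M_j$ and to 1 modulo the other primes. Take $R=Z=\prod_ju_j^{t_j}$.

In the packed case, let $Y$ be the least integer with $Y\ge2(GX_0)^{L+1}$ and $(G-1)Y\equiv1\pmod M$. Take

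$$R=((G-1)Y)^L\,(1+1/Y)^X,\qquad Z=(G-1)^L\sum_{i=0}^L\binom XiY^{L-i}.$$

The binomial theorem gives $0\le R-Z\le2G^LX_0^{L+1}/Y\le1/G$. Since $M_j$ is a prime exceeding $L$, we have $\binom Xi\equiv\binom{t_j}i\pmod{M_j}$ for $i\le L$. Also $Y+1\equiv GY\pmod{M_j}$. Hence

$$Z\equiv(G-1)^L\,Y^{L-t_j}(Y+1)^{t_j}\equiv G^{t_j}\pmod{M_j},$$

which is (4).

In both cases $\ln R$ is polynomially bounded. Let $\rho=c\alpha R$. By (5), $\rho$ exceeds $cJ+cV(t)/N$ by an amount between 0 and $1/(4N)$. Give the neuron the weighted sum $a=\ln(\rho/K)$, which is affine in the input. Then

$$K\sigma(a)=\rho-\frac{\rho^2}{K+\rho}.$$

Choose $k_0>N$ so that $k_0-1\ge8N(N\alpha R)^2$ on every input. For $k\ge k_0$, the subtracted term is at most $1/(8N)$, so $K\sigma(a)$ is within $1/(4N)$ of $cJ+cV(t)/N$. Since $N$ is odd, the latter number is at least $1/(2N)$ from $\mathbf Z+\frac12$. □

**Theorem 5.2 :** Let $f$ be any threshold gate applied to the $m$ values $[t_j\ge\tau_j]$. There are an odd $N$ of $m^{O(1)}$ bits and tables $V_j$ for which the neurons of Theorem 5.1 satisfy $f=y_2-2y_1$.

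**Proof:** By Fact 2.1, $f=[F\ge0]$, where $F$ is a sum of integer-valued functions of the individual $t_j$, and $|F|<\Omega$ for an integer $\Omega$ of $m^{O(1)}$ bits. Take $N=4\Omega-1$ and $V=F+\Omega$. Then $0<V<N/2$, so $y_1=J$. Also $2V/N\ge\frac12$ iff $F\ge0$, so $y_2=2J+f$. □

## 6 THRESHOLD CIRCUITS

Call a threshold circuit of depth $2d-1$ *staggered* if the gates in layers $1,3,\dots,2d-3$ are light. The even layers and the output gate are unrestricted.

**Theorem 6.1 :** (a) Every $k$-ary sigmoid network of size $z$ and depth $d$ has an equivalent staggered circuit of depth $2d-1$ whose size and light weights are $(n+z+b)^{O(1)}$.

(b) Every staggered circuit of depth $2d-1$ whose size and light weights are at most $s$ has an equivalent sigmoid network of depth $d$ whose size and precision are $(n+s)^{O(1)}$.

The exponents do not depend on $d$.

**Proof:** (a) We show by induction on $i<d$ that each binary digit of a neuron at depth $i$ is a sum of polynomially many gates of layer $2i$, minus a polynomially bounded integer.

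The weighted sum of the neuron is a real affine function of at most $n+zb$ Boolean variables, namely the inputs and the digits of neurons of smaller depth. Apply Theorem 4.2 in these variables. Each digit of the output is the indicator of a region, and so has the form

$$\sum_F\big([F\ge0]+[F\le0]-1\big), \tag{6}$$

with one table sum $F$ for each cell. Each $F$ is affine in polynomially many light gates on the variables. These gates remain light when the inductive expressions for the digits are substituted, and they go in layer $2i-1$. The gates appearing in (6) go in layer $2i$. All the bounds depend only on $n+zb$, so they do not compound with depth.

The output neuron is a threshold test on inputs and digits. It becomes a single gate in layer $2d-1$.

(b) We represent each gate of layer $2i$ as $y_2-2y_1$ for two neurons at depth $i$. The gates of layer $2i-1$ have the form $[t_j\ge\tau_j]$. Here each $t_j$ is an integer affine function of the preceding layer, with values in $\{0,\dots,L\}$ for a polynomial $L$. By induction, $t_j$ is an affine function of the neurons at depth $i-1$, or of the inputs if $i=1$. Apply Theorem 5.2 in direct form, and let $k$ be the largest $k_0$ required.

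By Fact 2.1, the output gate is $[F\ge0]$ for an integer affine function $F$ of the last hidden neurons, or of the inputs if $d=1$. A neuron with weighted sum $2(b+1)(F+\frac12)$ outputs $K$ when $F\ge0$ and 0 otherwise. □

For fixed $d$, Theorem 6.1 and Fact 2.3 give

$$TC^0_{2d-1}\subseteq\mathrm{DEPTH}_d\subseteq LT_{2d-1}\subseteq TC^0_{2d}. \tag{7}$$

With polynomial depth the class obtained is $P/\mathrm{poly}$.

When $k$ is polynomial, a neuron is a sum of $k-1$ threshold gates, and depth $d$ gives only $LT_d$. Raising the precision from logarithmic to polynomial thus turns one threshold layer per hidden layer into two. The gain is strict for every $d\ge3$ unless $TC^0$ collapses to a fixed depth. Indeed, $\mathrm{DEPTH}_d=LT_d$ would imply $TC^0_{2d-1}\subseteq TC^0_{d+1}\subseteq TC^0_{2d-2}$.

The theorem also bounds the length of the weights by a polynomial in $\log k$. The bound of Obradovic and Parberry (1990), which applies to arbitrary thresholds, is polynomial in $k$.

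**Theorem 6.2 :** Every $k$-ary sigmoid network of size $z$ has an equivalent sigmoid network of the same depth, with size and precision $(n+z+b)^{O(1)}$, whose weights are dyadic rationals of $(n+z+b)^{O(1)}$ bits.

**Proof:** Apply Theorem 6.1(a) and then (b), obtaining a $k'$-ary network of size $z'$. Its output neuron has integer weights of polynomial length. Its other neurons have polynomially bounded weights, and they round numbers which are at least $1/(4k')$ from $\mathbf Z+\frac12$. Since $|\sigma'|\le\frac14$, changing each of these weights by less than $(k')^{-3}/(n+z'+1)$ changes no output. □

## 7 NETWORKS OF BOUNDED SIZE

With packed inputs, one neuron can do the work of an entire layer of gates.

**Theorem 7.1 :** For every fixed $z\ge2$, $\;TC^0_{z-1}\subseteq\mathrm{SIZE}_z\subseteq TC^0_{z+1}$.

**Proof:** Consider a light circuit of depth $D=z-1$. If $D=1$, one neuron suffices, so assume that $D\ge2$. We may suppose that each layer $i<D$ consists of $m$ gates $[t_{ij}\ge\tau_{ij}]$, where $t_{ij}\in\{0,\dots,L\}$ is an integer affine function of the preceding layer, and $m,L$ are polynomial. Write $t_i=(t_{i1},\dots,t_{im})$.

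We choose the moduli from the output backwards. Let $N_{D-1}$ be the modulus which Theorem 5.2 provides for the output gate. For $i=D-2,\dots,1$, let $M_{i+1,1},\dots,M_{i+1,m}$ be the primes associated with $(m,L,N_{i+1})$ in Section 5, and let $N_i$ be their product.

Choose integers $e_{ij}$ congruent to 1 modulo $M_{i+1,j}$ and to 0 modulo the other prime factors of $N_i$. The sum $\sum_je_{ij}t_{i+1,j}$ is an integer affine function of the gates of layer $i$. It is therefore a function $V^{(i)}(t_i)$ of the kind in Theorem 5.1.

We now choose the neurons from the inputs forwards. For $i=1,\dots,D-2$, apply Theorem 5.1 to $V^{(i)}$ with $c=N=N_i$. Neuron 1 receives $t_1$ directly, as affine functions of the inputs. Neuron $i>1$ receives the output of neuron $i-1$ as a packed input. The output of neuron $i$ is

$$X_i=N_iJ+V^{(i)}(t_i)\equiv t_{i+1,j}\pmod{M_{i+1,j}}\qquad(1\le j\le m),$$

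which is indeed a packed form of $t_{i+1}$. This output is the same for all $k\ge k_0$. It is therefore less than $k_0$, which serves as the bound $X_0$ at the next stage.

Finally, Theorem 5.2 gives two neurons which read $t_{D-1}$ and for which $y_2-2y_1$ is the value of the circuit. One more neuron outputs this value. The total is $(D-2)+3=z$ neurons. Each of the $O(D)$ stages increases bit lengths polynomially, so the largest $k_0$ has polynomial length. This proves the first inclusion.

For the second, number the neurons $y_1,\dots,y_z$ in topological order, with the output neuron last. For $0\le i<z$ we construct a polynomially long list $\mathcal G_i$ of Boolean functions, each computed by a polynomial-size light circuit of depth at most $i$. We also construct a partition of $\mathbf B^n$ into polynomially many parts such that:

- each part is the zero set of an affine function of $\mathcal G_i$;
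- on each part, $y_1,\dots,y_i$ are affine functions of $\mathcal G_i$.

Begin with the inputs as $\mathcal G_0$, and with the trivial partition. On each part at stage $i$, the weighted sum of $y_{i+1}$ is an affine function of $\mathcal G_i$. Apply Theorem 4.2 to that function, treating the members of $\mathcal G_i$ as variables. Add the light gates of all the resulting table sums to $\mathcal G_i$ to form $\mathcal G_{i+1}$, and intersect the part with the resulting cells. As in Lemma 3.1, each intersection is the zero set of a single affine function of $\mathcal G_{i+1}$.

On each part at stage $z-1$, acceptance is a threshold function of $\mathcal G_{z-1}$. By Fact 2.2, the accepted set is a disjoint union of polynomially many zero sets of affine functions of $\mathcal G_{z-1}$. Its indicator has the form (6). It is therefore computed in depth $z+1$ with a light output gate, and Fact 2.3 applies. □

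Combining Theorem 7.1 with (7) gives the following.

**Corollary 7.2 :** $\;TC^0=\bigcup_d\mathrm{DEPTH}_d=\bigcup_z\mathrm{SIZE}_z$. For every $d\ge2$,

$$\mathrm{SIZE}_{2d-2}\subseteq\mathrm{DEPTH}_d\subseteq\mathrm{SIZE}_{2d+1}.$$

Thus a layer of polynomially many neurons is worth two neurons, up to a polynomial change in precision. The closest earlier result we know is that of Volkov (2016), who generates uniform $TC^0$ by composing five operations on long integers, among them division and bitwise conjunction. Here there is a single kind of unit, and the number of units matches circuit depth to within one.

These savings are due to rounding. The selection function, which outputs an addressed bit from a list of $n$ bits, lies in $TC^0_2$ and so is computed by three rounded neurons. It requires $\Omega(n^{1/4})$ unrounded sigmoid neurons, whatever their weights (Koiran, 1996).

Three rounded neurons also compute the inner product modulo 2, for which Li et al. (2026) use $O(\sqrt{n\log n})$ unrounded ones. In Theorem 5.1 take $t_j=x_j+x'_j$, $N=2n+1$ and $V_j(t)=(n+1)[t=2]$. If $s=\sum_jx_jx'_j$, then $V/N=s/2+s/(2N)$. Hence $2y_1-y_2=2\lceil s/2\rceil-s$, which is the parity of $s$.

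## 8 OTHER OUTPUT FUNCTIONS

All of the above applies to the hyperbolic tangent, which is a rescaled sigmoid. However, the arithmetic of Section 4 cannot be replaced by a smoothness hypothesis. The following construction uses the classical interpolation method of Stäckel (1895).

**Theorem 8.1 :** There is an entire function $g$, mapping $[0,1]$ increasingly onto itself, such that three neurons of the form $\operatorname{round}(Kg(a))$ compute a family of functions outside $P/\mathrm{poly}$. The precision and the lengths of the rational weights are $O(n^2)$, and all weighted sums lie in $[0,1]$.

**Proof:** We construct rational polynomials $g_i$ which fix 0 and 1, starting with $g_0(a)=a$. Given $g_i$, choose $n$ large, and larger than at earlier stages. Identify an input with an integer $0\le X<2^n$, and put $a_X=(2X+1)/2^{n+1}$.

For large $n$, the leading term of $g_i(a_X)$ has smaller 2-adic valuation than every other term. So $g_i(a_X)$ has a negative valuation $-v$ which is independent of $X$, and $v$ grows linearly with $n$. Let $q$ be the odd part of a common denominator of the coefficients of $g_i$, and put $K=3^nq\,2^{v-1}$. Then $Kg_i(a_X)\in\mathbf Z+\frac12$ for every $X$, and $K<2^{n^2}$ for large $n$.

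By counting, there is a function $f_n$ which needs Boolean circuits of size at least $2^{n/2}$. Let $P_i$ be a rational polynomial which vanishes at 0 and 1 and has $P_i(a_X)=2f_n(X)-1$. Put $g_{i+1}=g_i+\eta_iP_i$, where the rational $\eta_i\in(0,1/(32K)]$ is so small that:

- $|\eta_iP_i|$ and $|\eta_iP_i'|$ are at most $2^{-i-2}$ on the complex disc of radius $i+1$ about 0;
- $|\eta_iP_i|\le2^{-i-1}\eta_j$ on $[0,1]$ for all $j<i$.

The limit $g$ is entire, and $\frac12\le g'\le\frac32$ on $[0,1]$. At the points of stage $i$, the number $K(g-g_i)(a_X)$ has the sign of $2f_n(X)-1$, and its absolute value is less than $1/16$. Subtracting $1/(8K)$ from the argument lowers $Kg$ by between $1/16$ and $3/16$. Therefore

$$\operatorname{round}\big(Kg(a_X)\big)-\operatorname{round}\big(Kg(a_X-1/(8K))\big)=f_n(X).$$

A third neuron takes this difference as its weighted sum. For the input lengths which were not chosen, let $f_n=0$. □

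## 9 CONCLUSION

Sigmoid networks with arbitrary real weights and polynomially many bits of precision are polynomially equivalent to threshold circuits. Each hidden layer corresponds to exactly two threshold layers, and in a network of bounded size each neuron corresponds to one. Consequently, proving that no fixed number of such neurons suffices for $TC^0$ is the same problem as proving that its depth hierarchy is infinite.

The constructions depend on exact rounding and on a large polynomial number of bits, so they describe the model rather than a practical design. The simulation of unrounded sigmoid networks with arbitrary weights is not settled here, nor is the exact position of $\mathrm{SIZE}_z$ between $TC^0_{z-1}$ and $TC^0_{z+1}$.
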